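\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dv}{\operatorname{div}}

\title{Can Mean-Field Langevin Training Beat the Monte Carlo Rate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy gradient descent on a two-layer network of width $N$ approximates the
mean-field Langevin dynamics. Known bounds on the squared error of the finite
network have order $1/N$, the rate of independent sampling, although much better
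networks of the same width exist. We close this gap by changing only the
correlation of the noise across neurons. Every neuron keeps its gradient step
and receives a fresh standard Gaussian vector. For convex objectives on a compact
$d$-dimensional parameter space, at any temperature and with step size $\eta$,
the squared $H^{-s}$ error of the empirical measure is $O(N^{-2s/d}+\eta)$, plus
an exponentially decaying initial error. The bound holds on average over every
unit time window, with constants independent of time. No measure with $N$ atoms
achieves a better order in $N$. For ReLU networks on the sphere the squared
prediction error is $O(N^{-1-3/d})$, within a constant factor of the best
width-$N$ approximation of the limiting network whenever that network is
nonlinear. For smooth activations, any prescribed power of $1/N$ is attainable.
With independent noise, the same algorithm has error $\Theta(1/N)$.
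\end{abstract}

\section{Introduction}

A two-layer network in the mean-field scaling is an average of $N$ neurons. Under
noisy gradient descent, the neurons approximate a probability distribution that
converges to the minimizer of an entropy-regularized risk. Finite width adds a
squared error of order $1/N$, uniformly in training time
\cite{chen,suzuki,nitanda24,nitanda25}. Squared error $\varepsilon$ therefore
calls for about $1/\varepsilon$ neurons, as many as we would need if we drew them
independently from the minimizer.

Approximation theory asks for fewer. In dimension $d$, well-placed ReLU neurons
reach squared error $N^{-1-3/d}$ \cite{bach,siegel}. Xu, Korba and Slep\v cev
\cite{xu} showed that optimally placed particles also beat independent samples in
kernel discrepancies, and observed fast rates for particle gradient methods in
experiments. To our knowledge, it has remained open whether Langevin training
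can provably deliver the optimal rate, or any rate faster than $1/N$.

We show that it can, provided the neurons share noise. Give each neuron a private
Gaussian draw $\zeta_i$, and let its neighbors offset that draw. Let $P_i$ be the
$N\times N$ hat matrix of a polynomial regression on the neurons in a small cell
around neuron $i$. For each coordinate of the noise, set
\begin{equation}\label{eq:construct}
 v_i=e_i-P_ie_i,\qquad \xi=\sum_{i=1}^N\sqrt{\omega_i}\,\zeta_i\,v_i\in\R^N .
\end{equation}
Each $v_i$ is orthogonal to the polynomials on its cell, so smooth statistics of
the network barely register it. The weights $\omega_i$ give every entry of $\xi$
variance exactly one. For ReLU networks, affine regression is enough. The rule
reads the positions of the neurons and never consults the data or the loss.

\paragraph{Contributions.}
The neurons still diffuse, so they can bunch together or leave holes.
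Proposition~\ref{prop:marginal} shows that the coupling exists for every
configuration. Theorem~\ref{thm:residual} bounds the noise it fails to cancel by
the optimal approximation error plus an arbitrarily small multiple of the current
error. Theorem~\ref{thm:main} turns this into a time-uniform bound for the
discrete algorithm, without a weak-interaction or high-temperature condition.
Section~\ref{sec:lower} shows that the rate is optimal and that independent noise
does not attain it. Section~\ref{sec:networks} applies the results to two-layer
networks (Table~\ref{tab:rates}).

\begin{table}[ht]
\centering\small
\caption{Squared distance to the limiting network, for small steps and long
training, in the settings of Corollaries~\ref{cor:relu} and~\ref{cor:smooth}.
The lower bounds exclude the degenerate cases named there.}\label{tab:rates}
\begin{tabular}{lcc}
\toprule
 & ReLU on $\mathbb S^d$ & smooth activation\\
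\midrule
independent noise & $\Theta(N^{-1})$ & $\Theta(N^{-1})$\\
coupled noise \eqref{eq:construct} & $\Theta(N^{-1-3/d})$ & $O(N^{-p})$ for any chosen $p$\\
best network of width $N$ & $\Theta(N^{-1-3/d})$ & \\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

\subsection{Mean-field Langevin training and its error}
The parameter space $M$ is a smooth compact $d$-dimensional submanifold of $\R^D$
without boundary. It may have several components, for instance one for each sign
of the output weight. We prescribe a positive mass for each component and write
$\cP$ for the probability measures with these masses. Densities are taken with
respect to volume. The Sobolev norms are
$\|\varphi\|_\sigma=\|(1-\Delta)^{\sigma/2}\varphi\|_{L^2}$ for $\sigma\in\R$.
Thus $\|\mu-\rho\|_{-s}$ is the maximum mean discrepancy over the unit ball of
$H^s$.

\begin{assumption}\label{ass}
Fix $s>d/2+1$. The loss $F:\cP\to\R$ is convex and has a first variation $U_\mu$,
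meaning that
$F(\mu')-F(\mu)=\int_0^1\langle\mu'-\mu,U_{\mu+t(\mu'-\mu)}\rangle\,dt$.
For all $\mu,\mu'\in\cP$,
\[
 \|U_\mu\|_{s+1}\le L,\qquad \|U_\mu-U_{\mu'}\|_s\le L\|\mu-\mu'\|_{-s}.
\]
\end{assumption}

The regularized objective is $\cF(\mu)=F(\mu)+\int\mu\log\mu$. Any other positive
temperature reduces to this one by rescaling $F$ and the step size. The objective
has a unique minimizer $\mu_*$, whose density is continuous and positive
(Appendix~\ref{app:flow}). The mean-field Langevin dynamics is
\begin{equation}\label{eq:flow}
 \partial_t\rho_t=\cA(\rho_t),\qquad \cA(\rho)=\Delta\rho+\dv(\rho\nabla U_\rho).
\end{equation}
We call a solution in $\cP$ a \emph{flow}. The constant path $\mu_*$ is a flow.

Write $\mu_k=N^{-1}\sum_i\delta_{X_k^i}$ for the empirical measure after $k$
steps, and suppose that $\mu_0\in\cP$. Noisy gradient descent with step size
$0<\eta\le1$ is
\begin{equation}\label{eq:ngd}
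 X_{k+1}^i=\exp_{X_k^i}\!\Bigl(-\eta\nabla U_{\mu_k}(X_k^i)
             +\sqrt{2\eta}\,\Pi_{X_k^i}\xi_k^i\Bigr),
\end{equation}
where $\exp$ is the exponential map and $\Pi_x$ projects onto the tangent space.
The $\xi_k^i$ are the rows of an $N\times D$ array. Given the past, its columns
are independent $N(0,\Gamma_k)$ vectors, where $\Gamma_k$ is a correlation
matrix. The usual algorithm has $\Gamma_k=I$.

\subsection{The coupling}\label{sec:coupling}
Put $\beta=s-d/2$ and fix a degree $q\ge\lfloor\beta\rfloor$. Fix charts
$\psi_1,\dots,\psi_J$, each a smooth embedding of a neighborhood of $[-1,2]^d$
into $M$, such that the images of $[0,1)^d$ cover $M$. A \emph{cell} of side $r$
is the image under one chart of a half-open dyadic subcube of $[0,1)^d$ with side
$r$. A polynomial on a cell means a polynomial of degree at most $q$ in the
coordinates of its chart.

Consider a configuration $x=(x_1,\dots,x_N)$. For a cell $Q$ of side $r$, let
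$n_Q$ count the points in $Q$, and put $m_Q=Nr^d$. Let $P^Q$ be the orthogonal
projection of $\R^N$ onto the space of vectors
$(\mathbf 1\{x_j\in Q\}\,p(x_j))_j$, with $p$ a polynomial on $Q$. Call $Q$
\emph{usable} if
\begin{equation}\label{eq:usable}
 m_Q\ge1\qquad\text{and}\qquad \max_jP^Q_{jj}\le\frac1{20J\sqrt{m_Q}} .
\end{equation}
The \emph{home chart} of $x_i$ is the first chart whose cell of side one contains
it. Let $Q_i$ be the smallest usable cell of that chart containing $x_i$, and set
$v_i=e_i-P^{Q_i}e_i$. If there is no such cell, set $v_i=e_i$. Finally, define
\begin{equation}\label{eq:gamma}
 \Gamma(x)=\sum_i\omega_iv_iv_i^\top,\qquad\text{where}\quad
 \sum_i\omega_i\,v_i(j)^2=1\ \text{ for every }j .
\end{equation}
The \emph{coupled algorithm} is \eqref{eq:ngd} with $\Gamma_k=\Gamma(X_k)$.

Constants $c,C>0$ may depend on $M$, its charts and masses, $s$, $q$, the loss,
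and any stated density bounds. They never depend on $N$, $\eta$, the time or the
configuration.

\subsection{Related work}
Mei, Montanari and Nguyen \cite{mei} derived the mean-field limit of noisy
training. Nitanda, Wu and Suzuki \cite{nws} and Chizat \cite{chizat} proved its
exponential convergence, and we use their entropy argument. Chen, Ren and Wang
\cite{chen} obtained a time-uniform $O(1/N)$ error in the objective, and Suzuki,
Wu and Nitanda \cite{suzuki} treated discrete time. Later work removed the
log-Sobolev constant from the $1/N$ term \cite{nitanda24,nitanda25}. These results
are set in Euclidean space, and for squared loss they bound the squared prediction
error by $O(1/N)$. The sharp rates of Arnese and Lacker \cite{arnese} concern the
law of a few particles, and do not remove the fluctuation of the empirical
measure. All of these works use independent noise.

Approximation beyond the sampling rate goes back at least to Makovoz
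\cite{makovoz}. Bach \cite{bach} and Siegel and Xu \cite{siegel} give the rates
for ReLU and its powers. Fast rates are also available by refitting the weights of
fixed particles \cite{bachquad} or thinning a larger collection \cite{dwivedi}.
In \eqref{eq:ngd} the weights stay equal, and only $N$ neurons ever exist.

Negative dependence between simulations is a classical device
\cite{hammersley,craiu}. Farell \cite{farell} studies centered and rescaled noise
for noninteracting Langevin chains, and shows that it removes the noise from their
mean on quadratic targets. Formula \eqref{eq:construct} with one cell and degree
zero is that coupling. N\"usken and Pavliotis \cite{nusken} allow the coupling to
depend on the state. Array-RQMC and sequential quasi-Monte Carlo also adapt the
random inputs to the particle positions \cite{lecuyer,gerber,du}. Saunderson,
Chandrasekaran, Parrilo and Willsky \cite{saunderson} combine a projection with
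diagonal weights to build a correlation matrix that annihilates a subspace with
small leverage scores. Our construction is a multiscale version of theirs, using
local polynomial reproduction \cite{wendland}. The new ingredient is the bound for
arbitrary configurations in Theorem~\ref{thm:residual}, which lets us follow an
interacting system for all time.

\section{Exact Gaussian marginals}

One neuron may be asked to offset draws from cells of many sizes. The leverage
condition \eqref{eq:usable} keeps the total of these requests small.

\begin{proposition}[Marginals]\label{prop:marginal}
For every configuration, the linear system in \eqref{eq:gamma} has a unique
solution, and $1/2\le\omega_i\le3/2$. Hence $\Gamma(x)$ is a correlation matrix.
In the coupled algorithm each $\xi_k^i$ has law $N(0,I_D)$, conditional on the
past of the whole network.
\end{proposition}

\begin{proof}
The system is $B\omega=\mathbf 1$, with $B_{ji}=v_i(j)^2$. By \eqref{eq:usable},
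$|B_{jj}-1|\le1/10$. A projection satisfies $\sum_i(P^Q_{ji})^2=P^Q_{jj}$, and
$x_j$ lies in at most $J$ cells of each side. Therefore
\[
 \sum_{i\ne j}B_{ji}\le\sum_{\text{usable }Q\ni x_j}P^Q_{jj}
 \le\frac1{20}\sum_{l\ge0}2^{-l/2}<\frac15 .
\]
Thus $\|B-I\|_{\infty\to\infty}\le1/3$, and the Neumann series gives
$\|\omega-\mathbf 1\|_\infty\le1/2$. The matrix $\Gamma(x)$ is positive
semidefinite with unit diagonal.
\end{proof}

\begin{remark}[Cost]
There are $O(\log N)$ usable sides, and each $P^Q$ has rank at most
$\binom{d+q}{q}$. For fixed $d$, $q$ and charts, finding the cells, multiplying by
$B$ and evaluating \eqref{eq:construct} each take $O(N\log N)$ operations. Each
Neumann iteration reduces the error in $\omega$ by a factor of three. We analyze
the exact solution.
\end{remark}

\section{Residual noise of an arbitrary configuration}

For $\xi\sim N(0,\Gamma)$, the noise that reaches the empirical measure is
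measured by
\[
 \cV(\Gamma,x)=\E\Bigl\|\frac1N\sum_j\xi_j\delta_{x_j}\Bigr\|_{-s}^2 .
\]
Independent draws give order $1/N$. We would like order $N^{-2s/d}$, but a neuron
in the middle of a large hole has no nearby partners. Such a hole also makes the
empirical measure inaccurate. The next theorem compares these two effects.

\begin{theorem}[Residual noise]\label{thm:residual}
For every $\Lambda\ge1$ and $\varepsilon>0$ there is a constant $C_\varepsilon$
with the following property. For every density $\rho$ with
$\Lambda^{-1}\le\rho\le\Lambda$, every $N$ and every $x\in M^N$,
\[
 \cV(\Gamma(x),x)\le
 \varepsilon\,\Bigl\|\frac1N\sum_j\delta_{x_j}-\rho\Bigr\|_{-s}^2
 +C_\varepsilon N^{-2s/d}.
\]
\end{theorem}

The coupling depends on neither $\rho$ nor $\varepsilon$, so we can choose both
later in the analysis.

\emph{Proof sketch.} Call a cell regular if it is not overcrowded and its points
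determine polynomials stably. Neurons in regular cells of side about $N^{-1/d}$
contribute the second term. Every other neuron lies in an irregular cell. Each
irregular cell of side $r$ accounts for order $r^{2s+d}$ of the squared error. The
noise from a regular parent of that cell is smaller than this by a power of
$Nr^d$. These factors are summable over scales (Appendix~\ref{app:residual}).

\section{Uniform-in-time approximation}

For $k\ge0$, let $\tau=\tau(k)$ be uniform on
$\{k,\dots,k+\lceil1/\eta\rceil-1\}$ and independent of the run. Then $\mu_\tau$
is one network of width $N$, taken at a random step in a unit time window.

\begin{theorem}[Particle approximation at the optimal rate]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\rho_t$ be a flow whose initial density is
bounded above and away from zero. For every $N$, every $0<\eta\le1$, every initial
configuration with $\mu_0\in\cP$ and every $k\ge0$, the coupled algorithm satisfies
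\begin{equation}\label{eq:main}
 \E\|\mu_\tau-\rho_{\tau\eta}\|_{-s}^2+\E\|\mu_k-\rho_{k\eta}\|_{-s-1}^2
 \le C\Bigl(e^{-c\eta k}\|\mu_0-\rho_0\|_{-s-1}^2+\eta+N^{-2s/d}\Bigr).
\end{equation}
In particular,
$\E\|\mu_\tau-\mu_*\|_{-s}^2\le C(e^{-c\eta k}+\eta+N^{-2s/d})$.
\end{theorem}

Since $2s/d>1$, this always improves on $1/N$. No careful initialization is
needed. Even if all the neurons in each component start at one point, that error
is forgotten after time $O(\log N)$.

\emph{Proof sketch.} We track the squared error in $H^{-s-1}$. Diffusion lowers it
at a rate given by the squared $H^{-s}$ error, and the noise raises it at a rate
given by $\cV$. Theorem~\ref{thm:residual} lets the first effect absorb the second,
up to $N^{-2s/d}$. This handles a bounded time interval. Convexity implies that any
two flows approach each other by a fixed factor over some time $T$. We compare each
block of length $T$ with the flow started from the empirical measure at the
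beginning of the block. Choosing $\varepsilon$ after $T$ keeps the noise from
undoing the contraction (Appendices~\ref{app:flow} and~\ref{app:main}).

\section{Lower bounds}\label{sec:lower}

The first bound applies to any placement and weighting of the particles. It is the
classical bump-function bound for quadrature \cite{novak}.

\begin{proposition}[Any $N$ particles]\label{prop:any}
Let $\rho$ be a nonzero continuous function on $M$. There is $c>0$ such that every
signed measure $\pi$ supported on at most $N$ points has
$\|\pi-\rho\|_{-s}^2\ge cN^{-2s/d}$.
\end{proposition}

The second shows that the usual algorithm stays at the Monte Carlo rate, even on a
single smooth statistic.

\begin{proposition}[Independent noise]\label{prop:iid}
Let Assumption~\ref{ass} hold and take $\Gamma_k=I$. Fix $\varphi\in C^\infty(M)$
with $\nabla\varphi\not\equiv0$. There are $c,C>0$ such that, for $N\ge C$,
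$\eta\le1/N$ and $\eta k\ge C\log N$,
\[
 \E\langle\mu_\tau-\mu_*,\varphi\rangle^2\ge\frac cN,\qquad
 \E\|\mu_\tau-\mu_*\|_{-s}^2\le\frac CN .
\]
\end{proposition}

Appendix~\ref{app:lower} proves both.

\section{Two-layer networks}\label{sec:networks}

Let $M=\{-1,1\}\times\mathbb S^d$, with mass $1/2$ on each sign, and let $N$ be
even. For an integer $\kappa\ge1$, a scale $A>0$ and a temperature $\lambda>0$, put
\[
 f_\mu(z)=A\int\varsigma\,(w\cdot z)_+^\kappa\,d\mu(\varsigma,w),\qquad
 F(\mu)=\frac1{2\lambda}\|f_\mu-y\|_{L^2(\mathsf P)}^2 .
\]
The input law $\mathsf P$ has a positive Lipschitz density on $\mathbb S^d$, and the
regression function $y$ is Lipschitz. ReLU is the case $\kappa=1$. Write
$f_*=f_{\mu_*}$ and $r_N=N^{-1-(2\kappa+1)/d}$.

\begin{corollary}[ReLU and its powers]\label{cor:relu}
In this setting the following statements hold.
\begin{enumerate}
\item[(i)] The coupled algorithm with $q=\kappa$ satisfies
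$\E\|f_{\mu_\tau}-f_*\|_{L^2(\mathsf P)}^2\le C(e^{-c\eta k}+\eta+r_N)$.
\item[(ii)] If $f_*$ is not a polynomial of degree at most $\kappa$, then every
network $g(z)=\sum_{i=1}^Nc_i(w_i\cdot z)_+^\kappa$, with arbitrary $c_i\in\R$ and
$w_i\in\R^{d+1}$, has $\|g-f_*\|_{L^2(\mathsf P)}^2\ge c\,r_N$.
\item[(iii)] With independent noise, and $N,\eta,k$ as in
Proposition~\ref{prop:iid}, $\E\|f_{\mu_\tau}-f_*\|_{L^2(\mathsf P)}^2$ lies between
$c/N$ and $C/N$.
\end{enumerate}
\end{corollary}

Take $\eta\le r_N$ and $\eta k\ge C\log N$. For each $f_*$ covered by (ii), the
trained network is then within a constant factor of the best approximation of the
same width, in expectation.

\begin{corollary}[Smooth activations]\label{cor:smooth}
For a general $M$, let $h:M\to\mathcal H$ be a $C^\infty$ map into a Hilbert space.
Put $f_\mu=\int h\,d\mu$ and $F(\mu)=\mathcal R(f_\mu)$, where $\mathcal R$ is convex
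with Lipschitz gradient. For every $p>0$ there is a degree $q$ for which the last
iterate of the coupled algorithm satisfies
\[
 \E\|f_{\mu_k}-f_{\mu_*}\|_{\mathcal H}^2\le C_p\bigl(e^{-c_p\eta k}+\eta+N^{-p}\bigr).
\]
Unless $h$ is locally constant, independent noise gives
$\E\|f_{\mu_\tau}-f_{\mu_*}\|_{\mathcal H}^2=\Theta(1/N)$ in the regime of
Proposition~\ref{prop:iid}.
\end{corollary}

This covers tanh neurons with squared or logistic loss, for any bounded data
distribution, including a finite training set. Both corollaries are proved in
Appendix~\ref{app:networks}.

\section{Limitations and conclusion}

The results determine the exponent of $N$ at fixed dimension and temperature. We
have not optimized the constants. They depend on the dimension and exponentially on
the relaxation time of the flow, so the bound may improve on $1/N$ only at large
widths. For ReLU the gain $3/d$ in the exponent shrinks with dimension, and
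Corollary~\ref{cor:relu}(ii) shows that this is unavoidable. We report no
experiments.

The proofs use a compact parameter space and exact gradients. Euclidean parameters
would require a separate treatment of the tails, where the density is not bounded
below. The sharp ReLU bound is for a random step in a unit window, and we have not
proved it for the last step. Our error is the distance to the regularized
mean-field solution, which does not include the bias from regularization. We do not
bound the joint entropy of the neurons, which are dependent by design.

Within this setting, the $1/N$ error of Langevin training comes from the
independence of the noise. With the same gradients and the same noise law for each
neuron, a local coupling attains the optimal approximation rate.

\appendix

\section{Sobolev facts and the residual-noise bound}\label{app:residual}

We use three standard facts for $s>d/2+1$ \cite{triebel}.
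\begin{enumerate}
\item[(S1)] $H^{s+j}$ embeds continuously in $C^{1+j}$ for $j=0,1,2$.
\item[(S2)] $\|fg\|_\sigma\le C\|f\|_s\|g\|_\sigma$ for $|\sigma|\le s$. This follows
from the algebra property of $H^s$ by duality and interpolation.
\item[(S3)] On a cell of side $r$, every $\varphi\in H^s$ is uniformly within
$Cr^\beta\|\varphi\|_s$ of a polynomial. Indeed, $H^s$ embeds in the
H\"older--Zygmund space of order $\beta$, and Whitney's inequality applies because
$q+1>\beta$.
\end{enumerate}
Suppose $v\in\R^N$ is supported on the points of a cell $Q$ of side $r$, and
$P^Qv=0$. Subtracting the polynomial in (S3) from a test function gives
\begin{equation}\label{eq:stencil}
 \Bigl\|\sum_jv(j)\delta_{x_j}\Bigr\|_{-s}\le Cr^\beta\sum_j|v(j)| .
\end{equation}

We also need sums of bumps. For a cell $Q=\psi(b+r[0,1)^d)$, a \emph{bump on $Q$} is
a function defined by $\varphi_Q(\psi(b+ru))=\chi_Q(u)$ and extended by zero. Its
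profile $\chi_Q$ is supported in $[-1,2]^d$ and belongs to a fixed family bounded in
every $C^l$. For $n$ distinct cells of side $r$ in one chart, and any signs,
\begin{equation}\label{eq:bumps}
 \Bigl\|\sum_Q\pm\varphi_Q\Bigr\|_s\le C\sqrt n\,r^{d/2-s}.
\end{equation}
At integer orders this follows from scaling and the bounded overlap of the supports.
Interpolation gives the other orders.

\begin{proof}[Proof of Theorem~\ref{thm:residual}]
Write $\mu=N^{-1}\sum_j\delta_{x_j}$ and $\nu=\mu-\rho$. For a constant $K\ge1$ chosen
below, call a cell $Q$ \emph{regular} if
\[
 n_Q\le Km_Q,\qquad
 \sum_{x_j\in Q}p(x_j)^2\ge K^{-1}m_Q\sup_Qp^2\quad\text{for every polynomial }p .
\]

\emph{Step 1 (counting irregular cells).} Let $Q$ be irregular, with side $r$. If the
first condition fails, use a fixed nonnegative profile equal to one on $[0,1]^d$. Then
$\langle\mu,\varphi_Q\rangle\ge Kr^d$, while
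$\langle\rho,\varphi_Q\rangle\le C_1r^d$.

If the second condition fails, choose a violating $p$ with $\sup_Qp^2=1$. Use the
profile $\chi p^2$ in rescaled coordinates, where $0\le\chi\le1$ is a fixed nonzero
smooth function supported in $(0,1)^d$. Norms on polynomials of degree at most $q$ are
equivalent. Hence these profiles form a bounded family, and
$\langle\rho,\varphi_Q\rangle\ge c_1r^d$. On the other hand,
$\langle\mu,\varphi_Q\rangle\le r^d/K$.

The constants $c_1,C_1$ do not depend on $K$. Fix $K\ge\max\{1,2C_1,2/c_1\}$. In both
cases $|\langle\nu,\varphi_Q\rangle|\ge cr^d$. If a chart has $n$ irregular cells of
side $r$, add their bumps with matching signs. By \eqref{eq:bumps},
$cnr^d\le C\|\nu\|_{-s}\sqrt n\,r^{d/2-s}$. Summing over charts,
\begin{equation}\label{eq:count}
 \#\{\text{irregular cells of side }r\}\le Cr^{-2s-d}\|\nu\|_{-s}^2 .
\end{equation}

\emph{Step 2 (the cost of one draw).} Put
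$\theta_i=\|\sum_jv_i(j)\delta_{x_j}\|_{-s}^2$. By \eqref{eq:gamma} and
Proposition~\ref{prop:marginal},
\[
 \cV(\Gamma(x),x)=N^{-2}\sum_i\omega_i\theta_i\le\tfrac32N^{-2}\sum_i\theta_i .
\]
Let $m_0\ge(20JK)^2$. We may assume $N\ge m_0$. Indeed, $\cV\le C$ for every correlation
matrix, so smaller $N$ are covered by enlarging $C_\varepsilon$. Let $r_0$ be the
smallest dyadic side with $Nr_0^d\ge m_0$. Then $Nr_0^d<2^dm_0$.

For a point $x_j$ in a regular cell $Q$,
\[
 P^Q_{jj}=\max_{p\ne0}\frac{p(x_j)^2}{\sum_{x_l\in Q}p(x_l)^2}\le\frac K{m_Q}.
\]
Thus every regular cell of side at least $r_0$ is usable. Let $S_i$ be the smallest such
cell containing $x_i$ in its home chart, if there is one. Write $R$ for its side and
$m=NR^d$. Then $Q_i$ exists and is contained in $S_i$. Let $r\le R$ be its side. By
Cauchy--Schwarz and \eqref{eq:usable},
\[
 \Bigl(\sum_j|v_i(j)|\Bigr)^2\le2+2n_{Q_i}P^{Q_i}_{ii}\le2+Cm\,m_{Q_i}^{-1/2}.
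\]
Put $\gamma=\min\{1/2,2\beta/d\}$. Since $m_{Q_i}\ge1$,
\[
 m_{Q_i}^{-1/2}\le m_{Q_i}^{-\gamma}=m^{-\gamma}(R/r)^{\gamma d}
 \le m^{-\gamma}(R/r)^{2\beta}.
\]
Now \eqref{eq:stencil} gives
\begin{equation}\label{eq:cost}
 \theta_i\le Cm^{1-\gamma}R^{2s-d}.
\end{equation}
If $S_i$ does not exist, \eqref{eq:cost} still holds with $R=1$ and $m=N$. Either
$v_i=e_i$ and $\theta_i\le C$, or the same calculation applies with $n_{Q_i}\le N$.
The constant in \eqref{eq:cost} does not depend on $m_0$.

\emph{Step 3 (summing over scales).} The points with $R=r_0$ contribute to
$N^{-2}\sum_i\theta_i$ at most
\[
 CN^{-1}(2^dm_0)^{1-\gamma}r_0^{2s-d}\le C_{m_0}N^{-2s/d}.
\]
If $R>r_0$, the cell $S_i$ has an irregular child. By \eqref{eq:count}, there are at most
$CR^{-2s-d}\|\nu\|_{-s}^2$ such cells of side $R$. Each contains at most $Km$ points.
Their contribution is at most
\[
 CN^{-2}\cdot R^{-2s-d}\|\nu\|_{-s}^2\cdot m\cdot m^{1-\gamma}R^{2s-d}
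 =Cm^{-\gamma}\|\nu\|_{-s}^2 .
\]
The sum over dyadic $R>r_0$ is at most $Cm_0^{-\gamma}\|\nu\|_{-s}^2$.

Finally, if some $S_i$ does not exist, a cell of side one is irregular. Then
$\|\nu\|_{-s}^2\ge c$ by \eqref{eq:count}. All such points together contribute at most
$CN^{-\gamma}\le Cm_0^{-\gamma}\|\nu\|_{-s}^2$. We have shown that
\[
 \cV(\Gamma(x),x)\le Cm_0^{-\gamma}\|\nu\|_{-s}^2+C_{m_0}N^{-2s/d},
\]
with $C$ independent of $m_0$. Choose $m_0$ so that $Cm_0^{-\gamma}\le\varepsilon$.
\end{proof}

\section{Stability of the mean-field flow}\label{app:flow}

\paragraph{The minimizer.}
Let $\hat\mu\in\cP$ have density proportional to $e^{-U_\mu}$ on each component. The map
$\mu\mapsto\hat\mu$ is continuous on the compact convex set $\cP\subset H^{-s}$, so it has
a fixed point $\mu_*$ by Schauder's theorem. Write $U_*=U_{\mu_*}$. Then
\[
 \cF(\mu)-\cF(\mu_*)=\bigl[F(\mu)-F(\mu_*)-\langle\mu-\mu_*,U_*\rangle\bigr]+\KL(\mu\|\mu_*).
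\]
The bracket lies between $0$ and $\frac L2\|\mu-\mu_*\|_{-s}^2$, so $\mu_*$ is the unique
minimizer. Convexity at $\mu$ also gives
$\cF(\mu)-\cF(\mu_*)\le\KL(\mu\|\hat\mu)-\KL(\mu_*\|\hat\mu)$. We obtain the entropy
sandwich of \cite{nws,chizat}:
\begin{equation}\label{eq:sandwich}
 \KL(\mu\|\mu_*)\le\cF(\mu)-\cF(\mu_*)\le\KL(\mu\|\hat\mu)
 \le C\int\Bigl|\nabla\log\frac\mu{\hat\mu}\Bigr|^2d\mu .
\end{equation}
The last step is the log-Sobolev inequality on each compact component, with the
Holley--Stroock principle for the bounded potential $U_\mu$ \cite{bgl}. It applies
componentwise because $\mu$ and $\hat\mu$ have the same masses.

\paragraph{Basic estimates.}
By (S1), $\|\mu-\rho\|_{-s}\le CW_1(\mu,\rho)$, where $W_1$ is the Wasserstein distance in
$\R^D$. The drift $-\nabla U_\mu(x)$ is therefore bounded and Lipschitz in both $x$ and
$\mu$. The flow from any $\rho_0\in\cP$ exists as the law of the corresponding
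McKean--Vlasov diffusion \cite{sznitman}. Using (S1) and the displacement of that
diffusion,
\begin{equation}\label{eq:time}
 \|\cA(\rho)\|_{-s-1}\le C,\qquad
 \|\rho_t-\rho_u\|_{-s}\le C|t-u|^{1/2}\quad\text{for }|t-u|\le1 .
\end{equation}
For $\rho,\rho'\in\cP$, put $\nu=\rho-\rho'$ and $W=U_\rho-U_{\rho'}$. Then
\begin{equation}\label{eq:g}
 \cA(\rho)-\cA(\rho')=\Delta\nu+g,\qquad g=\dv(\nu\nabla U_\rho)+\dv(\rho'\nabla W).
\end{equation}
We have $\|g\|_{-s-1}\le C\|\nu\|_{-s}$. For the first term this is (S2). For the second it
follows from $\|\nabla W\|_\infty\le C\|\nu\|_{-s}$ and (S1). Also
$\langle\nu,\Delta\nu\rangle_{-s-1}=\|\nu\|_{-s-1}^2-\|\nu\|_{-s}^2$. With Young's
inequality, these give
\begin{align}
 \|\cA(\rho)-\cA(\rho')\|_{-s-2}&\le C\|\nu\|_{-s},\label{eq:lip}\\
 2\langle\nu,\cA(\rho)-\cA(\rho')\rangle_{-s-1}
 &\le-\tfrac32\|\nu\|_{-s}^2+C\|\nu\|_{-s-1}^2 .\label{eq:energy}
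\end{align}

We will use interior regularity for the heat equation. If $\partial_tu=\Delta u+g$ on
$(t_0,t_2)$ and $t_0<t_1<t_2$, then
\begin{equation}\label{eq:heat}
 \|u\|_{L^2(t_1,t_2;H^{\sigma+1})}\le C_{t_1-t_0}
 \bigl(\|u\|_{L^2(t_0,t_2;H^\sigma)}+\|g\|_{L^2(t_0,t_2;H^{\sigma-1})}\bigr).
\end{equation}
To see this, multiply by a cutoff in time and expand in eigenfunctions of $\Delta$.

\begin{lemma}[Contraction]\label{lem:contract}
Any two flows satisfy
$\|\rho_t-\rho'_t\|_{-s-1}\le Ce^{-ct}\|\rho_0-\rho'_0\|_{-s-1}$.
If the density of $\rho_0$ is bounded above and away from zero, so is that of $\rho_t$,
uniformly in $t\ge0$.
\end{lemma}

\begin{proof}
\emph{Step 1 (every flow approaches $\mu_*$).} By (S2),
$\|\dv(\rho\nabla U_\rho)\|_{\sigma-1}\le C\|\rho\|_\sigma$ for $|\sigma|\le s$. Start from
$\|\rho_t\|_{-s}\le C$ and apply \eqref{eq:heat} finitely many times. On every unit interval
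in $[1/2,\infty)$, this bounds $\rho$ in $L^2H^{s+1}$ and $\partial_t\rho$ in $L^2H^{s-1}$,
uniformly over intervals and initial measures. Hence $\rho_t$ is continuous and uniformly
bounded in $H^s$ for $t\ge1/2$. It is positive for $t\ge1$ by the parabolic Harnack
inequality \cite{aronson}.

We may therefore differentiate the objective for almost every $t\ge1$. By
\eqref{eq:sandwich},
\[
 \frac d{dt}\cF(\rho_t)=-\int\Bigl|\nabla\log\frac{\rho_t}{\hat\rho_t}\Bigr|^2d\rho_t
 \le-c\bigl(\cF(\rho_t)-\cF(\mu_*)\bigr).
\]
The gap at $t=1$ is at most $C$. Pinsker's inequality now gives $\rho_t\to\mu_*$ in $L^1$,
uniformly over $\rho_0$. The densities are uniformly Lipschitz by (S1), so the convergence
also holds in the supremum norm.

This proves the density bounds for large $t$. On a bounded time interval they follow from
the maximum principle, since $|\Delta U_\rho|\le C$ gives
$e^{-Ct}\inf\rho_0\le\rho_t\le e^{Ct}\sup\rho_0$.

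\emph{Step 2 (contraction near $\mu_*$).} Let $\nu=\rho_t-\rho_t'$ with $t\ge1$. It has zero
mass on each component, so we can solve $-\dv(\mu_*\nabla\phi)=\nu$. The energy
$\mathcal E=\int|\nabla\phi|^2d\mu_*$ is comparable to $\|\nu\|_{-1}^2$. Use \eqref{eq:g} and
the identity $\Delta\nu+\dv(\nu\nabla U_*)=\dv(\mu_*\nabla(\nu/\mu_*))$ to get
\[
 \tfrac12\mathcal E'=\langle\partial_t\nu,\phi\rangle
 =-\int\frac{\nu^2}{\mu_*}-\langle\nu,W\rangle
  -\int\nu\,\nabla(U_{\rho_t}-U_*)\cdot\nabla\phi
  -\int(\rho_t'-\mu_*)\nabla W\cdot\nabla\phi .
\]
Convexity gives $\langle\nu,W\rangle\ge0$. The last two terms are bounded in absolute value by
$C(\|\rho_t-\mu_*\|_0+\|\rho'_t-\mu_*\|_0)\|\nu\|_0^2$. By Step 1 there is a $T_0\ge1$,
independent of both flows, such that
\[
 \mathcal E'\le-c\|\nu\|_0^2\le-c'\mathcal E\qquad\text{for }t\ge T_0 .
\]

\emph{Step 3 (passing between norms).} By \eqref{eq:energy} and Gronwall's inequality,
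\[
 \sup_{t\le T_0+1}\|\nu_t\|_{-s-1}^2+\int_0^{T_0+1}\|\nu_t\|_{-s}^2\,dt\le C\|\nu_0\|_{-s-1}^2 .
\]
On $[T_0,T_0+1]$ the density $\rho'_t$ is bounded. Hence the term $g$ in \eqref{eq:g} satisfies
$\|g\|_{\sigma-1}\le C\|\nu\|_\sigma$ for $-s\le\sigma\le0$. Finitely many applications of
\eqref{eq:heat} bound $\int_{T_0+1/2}^{T_0+1}\|\nu_t\|_0^2\,dt$ by $C\|\nu_0\|_{-s-1}^2$. At some
time in this interval, therefore, $\mathcal E\le C\|\nu_0\|_{-s-1}^2$. Apply Step 2 from that
time onward and use $\|\nu\|_{-s-1}^2\le C\mathcal E$.
\end{proof}

\section{Proof of the uniform-in-time bound}\label{app:main}

Write $\E_k$ for expectation given the history up to $X_k$.

\begin{lemma}[One step]\label{lem:step}
Run \eqref{eq:ngd} with any correlation matrices $\Gamma_k$. Let $\rho$ be a flow defined on
$[k\eta,(k+1)\eta]$ and determined by the history up to $X_k$. With
$\nu_j=\mu_j-\rho_{j\eta}$,
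\[
 \E_k\|\nu_{k+1}\|_{-s-1}^2\le(1+C_0\eta)\|\nu_k\|_{-s-1}^2-\eta\|\nu_k\|_{-s}^2
 +C_0\eta\,\cV(\Gamma_k,X_k)+C_0\eta^2 .
\]
\end{lemma}

\begin{proof}
Put $G=\nu_{k+1}-\nu_k$. We bound its second moment and then its mean.

For $\|\varphi\|_{s+1}\le1$, expand along the geodesic in \eqref{eq:ngd}. By (S1),
\[
 \varphi(X^i_{k+1})-\varphi(X_k^i)=\sqrt{2\eta}\,\nabla\varphi(X_k^i)\cdot\xi_k^i
 +O\bigl(\eta(1+|\xi_k^i|^2)\bigr),
\]
uniformly in $\varphi$. Each of the $D$ coordinates of $\nabla\varphi$ has $H^s$ norm at most
$C$. Averaging over $i$ and taking the supremum over $\varphi$ gives
\[
 \|\mu_{k+1}-\mu_k\|_{-s-1}\le
 C\sqrt\eta\sum_{l=1}^D\Bigl\|\frac1N\sum_i(\xi_k^i)_l\,\delta_{X_k^i}\Bigr\|_{-s}
 +\frac{C\eta}N\sum_i(1+|\xi_k^i|^2).
\]
Each row is standard Gaussian, so the last term has second moment at most $C\eta^2$ under any
coupling. By \eqref{eq:time}, the flow moves by at most $C\eta$ in this norm. Hence
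\begin{equation}\label{eq:second}
 \E_k\|G\|_{-s-1}^2\le C\eta\,\cV(\Gamma_k,X_k)+C\eta^2 .
\end{equation}

For $\|\varphi\|_{s+2}\le1$, expand one order further. Only the law of row $i$ enters:
\begin{equation}\label{eq:mean}
 \E_k\varphi(X^i_{k+1})-\varphi(X_k^i)
 =\eta\,(\Delta\varphi-\nabla U_{\mu_k}\cdot\nabla\varphi)(X_k^i)+O(\eta^{3/2}).
\end{equation}
By \eqref{eq:time} and \eqref{eq:lip}, the increment of the flow differs from
$\eta\cA(\rho_{k\eta})$ by $O(\eta^{3/2})$ in $H^{-s-2}$. Thus
\[
 \E_kG=\eta\bigl(\cA(\mu_k)-\cA(\rho_{k\eta})\bigr)+e,\qquad\|e\|_{-s-2}\le C\eta^{3/2}.
\]
The remainder satisfies
\[
 2|\langle\nu_k,e\rangle_{-s-1}|\le2\|\nu_k\|_{-s}\|e\|_{-s-2}
 \le\tfrac\eta2\|\nu_k\|_{-s}^2+C\eta^2 .
\]
Expand $\|\nu_k+G\|_{-s-1}^2$ and apply \eqref{eq:energy} and \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put
\[
 a_j=\E\|\mu_j-\rho_{j\eta}\|_{-s-1}^2,\qquad b_j=\E\|\mu_j-\rho_{j\eta}\|_{-s}^2,\qquad
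 \delta=\eta+N^{-2s/d}.
\]
Lemma~\ref{lem:contract} bounds the densities $\rho_t$ uniformly. Theorem~\ref{thm:residual}
therefore gives, for every $\varepsilon>0$ and every $j$,
\begin{equation}\label{eq:noise}
 \E\,\cV(\Gamma_j,X_j)\le\varepsilon b_j+C_\varepsilon\delta .
\end{equation}

\emph{Step 1 (one block).} By Lemma~\ref{lem:contract}, choose $T\ge1$ so that the squared
$H^{-s-1}$ distance between two flows shrinks by a factor of at least eight over any time
$t\ge T$. Let $n=\lceil T/\eta\rceil$, so that $T\le n\eta\le T+1$. Lemma~\ref{lem:step} and
\eqref{eq:noise} with $\varepsilon=1/(2C_0)$ give
\[
 a_{j+1}\le(1+C_0\eta)a_j-\tfrac\eta2b_j+C\eta\delta .
\]
By the discrete Gronwall inequality, there is a constant $C_1$ such that, for every $k$,
\begin{equation}\label{eq:block}
 \max_{k\le j\le k+n}a_j+\eta\sum_{j=k}^{k+n-1}b_j\le C_1(a_k+\delta).
\end{equation}

\emph{Step 2 (restarting the flow).} Let $\tilde\rho$ be the flow that equals $\mu_k$ at time
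$k\eta$. Put $\tilde a_j=\E\|\mu_j-\tilde\rho_{j\eta}\|_{-s-1}^2$ for $j\ge k$, so that
$\tilde a_k=0$. Apply Lemma~\ref{lem:step} to $\tilde\rho$ and discard the negative term. We still
bound the noise by \eqref{eq:noise}, which refers to $\rho$. This gives
\[
 \tilde a_{j+1}\le(1+C_0\eta)\tilde a_j+C_0\eta\bigl(\varepsilon b_j+(C_\varepsilon+1)\delta\bigr).
\]
By \eqref{eq:block},
\[
 \tilde a_{k+n}\le\varepsilon\,C_0C_1e^{C_0(T+1)}a_k+C'_\varepsilon\delta .
\]
None of $C_0,C_1,T$ depends on this $\varepsilon$. Choose it so that the coefficient of $a_k$ is at
most $1/8$. Then
\[
 a_{k+n}\le2\tilde a_{k+n}+2\E\|\tilde\rho_{(k+n)\eta}-\rho_{(k+n)\eta}\|_{-s-1}^2
 \le\tfrac12a_k+C\delta .
\]

\emph{Step 3 (iteration).} Iterate over blocks and use \eqref{eq:block} within the last one. This
yields $a_k\le C(e^{-c\eta k}a_0+\delta)$ for every $k$. Since $1/\eta\le\lceil1/\eta\rceil\le n$,
\eqref{eq:block} also bounds $\E\|\mu_\tau-\rho_{\tau\eta}\|_{-s}^2$ by $C_1(a_k+\delta)$. This proves
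\eqref{eq:main}. For the last assertion take $\rho_t=\mu_*$ and note that $\cP$ is bounded in
$H^{-s-1}$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
Fix a cell on which $\rho$ has constant sign and $|\rho|\ge c$. Divide it into between $2N$ and
$2^{d+1}N$ cells of equal side $r$, so that $r$ is comparable to $N^{-1/d}$. At least $N$ of them contain
no atom of $\pi$. On $N$ such cells, place bumps with a fixed nonzero, nonnegative profile supported in
$(0,1)^d$. Their sum $\varphi$ has $\langle\pi,\varphi\rangle=0$ and $|\langle\rho,\varphi\rangle|\ge c$.
By \eqref{eq:bumps}, $\|\varphi\|_s\le CN^{s/d}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iid}]
Put $\nu_j=\mu_j-\mu_*$. Since $\cV(I,x)\le C/N$, inequality \eqref{eq:noise} holds with
$\delta=\eta+1/N$. The proof of Theorem~\ref{thm:main} then gives $\E\|\nu_\tau\|_{-s}^2\le C/N$.

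Let $Z_j=\langle\nu_j,\varphi\rangle$ and $z=(\E Z_\tau^2)^{1/2}$. By \eqref{eq:mean}, \eqref{eq:lip} and
$\cA(\mu_*)=0$,
\[
 |\E_jZ_{j+1}-Z_j|\le C\eta\bigl(\|\nu_j\|_{-s}+\sqrt\eta\bigr).
\]
Given the past, the neurons move independently. For large $N$, and hence small $\eta$,
\[
 \operatorname{Var}_j(Z_{j+1})\ge\frac\eta N\bigl(2\langle\mu_j,|\nabla\varphi|^2\rangle-C\sqrt\eta\bigr)
 \ge\frac\eta N\bigl(c-C\|\nu_j\|_{-s}\bigr).
\]
Consequently,
\[
 \E Z_{j+1}^2-\E Z_j^2\ge\frac\eta N\bigl(c-C\E\|\nu_j\|_{-s}\bigr)
 -C\eta\,\E\bigl[|Z_j|\,(\|\nu_j\|_{-s}+\sqrt\eta)\bigr].
\]
Some index $j_1$ in the second half of the window has $\E Z_{j_1}^2\le3z^2$. Sum from $k$ to $j_1-1$ and apply
Cauchy--Schwarz:
\[
 3z^2\ge\frac1N\Bigl(\frac c2-\frac C{\sqrt N}\Bigr)-\frac{Cz}{\sqrt N}.
\]
For large $N$ this forces $z\ge c'/\sqrt N$.
\end{proof}

\section{Proofs for two-layer networks}\label{app:networks}

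\begin{proof}[Proof of Corollary~\ref{cor:relu}]
Take $s=(d+2\kappa+1)/2$. Then $s>d/2+1$, $\lfloor\beta\rfloor=\kappa$ and $N^{-2s/d}=r_N$. Define
$\mathcal T\pi(z)=\int(w\cdot z)_+^\kappa\,d\pi(w)$. This operator multiplies spherical harmonics of degree $j$
by a number $t_j$. The Funk--Hecke calculation in \cite[Appendix D]{bach} gives $t_1\ne0$ and
\[
 |t_j|\le C(1+j)^{-s}\ \text{ for all }j,\qquad
 |t_j|\ge c(1+j)^{-s}\ \text{ if }j-\kappa\text{ is odd},
\]
while $t_j=0$ if $j-\kappa$ is even and positive. In particular, $\mathcal T$ maps $H^\sigma$ boundedly into
$H^{\sigma+s}$. The norm of $L^2(\mathsf P)$ is equivalent to $\|\cdot\|_0$.

We have $f_\mu=\mathcal T\pi_\mu$, where $\pi_\mu=A(\mu(1,\cdot)-\mu(-1,\cdot))$. Hence
\begin{equation}\label{eq:predict}
 \|f_\mu-f_{\mu'}\|_0\le C\|\mu-\mu'\|_{-s}.
\end{equation}
If $\mathsf p$ is the input density, then
\[
 U_\mu(\varsigma,\cdot)=\frac{\varsigma A}\lambda\,\mathcal T\bigl[(f_\mu-y)\mathsf p\bigr].
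\]
The functions $(f_\mu-y)\mathsf p$ are uniformly bounded and Lipschitz, so they are bounded in $H^1$. Thus
$\|U_\mu\|_{s+1}\le C$. By \eqref{eq:predict}, also $\|U_\mu-U_{\mu'}\|_s\le C\|\mu-\mu'\|_{-s}$. This verifies
Assumption~\ref{ass}. Theorem~\ref{thm:main} and \eqref{eq:predict} give (i).

For (ii), homogeneity lets us write $g=\mathcal T\pi$, where $\pi$ has at most $N$ atoms. Let $\pi^\circ$ be
the even part of $\pi$ if $\kappa$ is odd, and its odd part if $\kappa$ is even. It has at most $2N$ atoms and is
the projection of $\pi$ onto the degrees with $j-\kappa$ odd. Define $\pi_*^\circ$ from $\pi_{\mu_*}$ in the same
way. This function is continuous. It is nonzero, since otherwise $f_*$ would contain only degrees at most
$\kappa$. By Proposition~\ref{prop:any} on $\mathbb S^d$,
\[
 \|g-f_*\|_0^2\ge c\,\|\pi^\circ-\pi_*^\circ\|_{-s}^2\ge c'\,r_N .
\]

For (iii), take $\varphi(\varsigma,w)=\varsigma w_1$. Then
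$\int f_\mu(z)z_1\,dz=At_1\langle\mu,\varphi\rangle$, so
$|\langle\mu-\mu_*,\varphi\rangle|\le C\|f_\mu-f_*\|_0$. Combine this and \eqref{eq:predict} with
Proposition~\ref{prop:iid}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Choose $s>d/2+1$ with $2s/d\ge p$, and set $q=\lfloor s-d/2\rfloor$. Smoothness of $h$ gives
$\|\langle u,h(\cdot)\rangle_{\mathcal H}\|_{s+1}\le C\|u\|_{\mathcal H}$ for every $u\in\mathcal H$. By duality,
\[
 \|f_\mu-f_{\mu'}\|_{\mathcal H}\le C\|\mu-\mu'\|_{-s-1}.
\]
Since $U_\mu=\langle\nabla\mathcal R(f_\mu),h(\cdot)\rangle_{\mathcal H}$, Assumption~\ref{ass} follows. The second
term on the left of \eqref{eq:main}, with $\rho_t=\mu_*$, gives the bound for the last iterate. If $h$ is not
locally constant, some $\varphi=\langle u,h(\cdot)\rangle_{\mathcal H}$ has a nonzero gradient, and
Proposition~\ref{prop:iid} gives the claim for independent noise.
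\end{proof}

\end{document}
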